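# Distributed Learning from Global Feedback When the Informative Partition Is Unknown

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Agents that observe only a noisy global reward can learn quickly if they split into small groups, each with a best joint action that does not depend on the other groups. Existing algorithms for this setting must be given the groups. In this paper, we determine the cost of not knowing them. Consider $N$ agents with $K$ actions each, groups of size at most $d$, and a reward margin $\Delta$. With known groups, the optimal worst-case coefficient of $\ln T$ in the regret has order $K^dN/\Delta$. We prove that with unknown groups its order is $K^2N\ln N/\Delta$ for $d=2$ and $K^dN^{d/2}/\Delta$ for every fixed $d\ge3$. The dependence on $N$ is thus essentially the square root of the number of possible groups. We also determine the dependence on the range of the reward. The lower bound holds for centralized learners. The upper bound is attained by a deterministic algorithm that uses no messages, tolerates individual observation errors and does not know $\Delta$. Finally, if the exploration schedule is fixed before run-time, the optimal dependence on $K$ rises from $K^d$ to $K^{2d-1}$.**

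*Index Terms*—**Multi-agent learning, multi-armed bandits, global feedback, reward informativeness, unknown structure.**

## I. Introduction

In this paper, we study the cooperative learning problem of Xu, Tekin, Zhang and van der Schaar [1]. In every slot, each agent selects an action and receives a private, noisy reading of a reward that depends on all the selections. The agents can neither communicate nor see each other's actions. The number of joint actions is exponential in the number of agents, and [1] overcomes this through *informativeness*. A group of agents is informative if one of its joint actions is best whatever the other agents do. Given a partition into informative groups, the DisCo-PI algorithm of [1] explores one group at a time.

A designer may know that the groups are small without knowing their members. For example, a few classifiers in a stream mining system may be coupled through features that nobody has identified. We therefore ask: **how much regret is incurred when an informative partition exists but is unknown?**

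Each of the roughly $N^d$ sets of $d$ agents might be a group with an undiscovered better action. Testing these sets one by one near the best known joint action costs order $N^d$. Testing many at once requires joint actions far from the best one, and informativeness does not limit how bad those are. We show that the best compromise is governed by

$$\Phi_d(N)=\sum_{j=1}^N\Big(\frac Nj\Big)^{d/2}\asymp\begin{cases}N,&d=1,\\ N\ln N,&d=2,\\ N^{d/2},&d\ge3.\end{cases}\tag{1}$$

The main idea is that if distant joint actions are very bad, then the reward must fall steeply somewhere on the way to them. Steep falls are cheap to detect, and one experiment can use them to test many possible groups.

Section II discusses earlier work and Section III gives the model. Section IV establishes the limits of learning, and Section V gives a matching distributed algorithm. Section VI treats fixed exploration schedules and Section VII concludes. The proofs are in the appendices.

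## II. Related Works

The closest works assume that the partition is known. Besides [1], Zimmert and Seldin [2] study the same dominance condition under the name *uniform identifiability*. Their centralized algorithm matches their lower bound up to a factor $\kappa\ge1$ that measures nonlinearity. Unknown structure has been studied in additive causal bandits [3] and factored Markov decision processes [4]. Those models have an algebraic decomposition, whereas informativeness imposes only inequalities.

Two general theories apply to an unknown partition if learning is centralized. First, our rewards are unimodal on the graph joining joint actions that differ in at most $d$ agents. The results of Combes and Proutiere [5] then give a coefficient of order $K^dN^d/\Delta$, the best explicit bound that we know of. Second, the optimal coefficient of a structured bandit is the value of an optimization problem [6][7], and there are algorithms that attain it under regularity conditions [8][9]. These results do not say how large that value is. We evaluate its worst case for our class.

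With hidden actions and private observations, the algorithms of [10][11] explore all $K^N$ joint actions and have slightly more than logarithmic regret when the gaps are unknown. Logarithmic regret is obtained in [12] when actions are observed. Table I compares the explicit bounds, with $H$ denoting the range of the expected reward.

| | Needs partition | Needs $\Delta$ | Private noise, no messages | Coefficient of $\ln T$ |
|---|---|---|---|---|
| DisCo [1] | No | Yes | Yes | $K^NH/\Delta^2$ |
| DisCo-PI [1] | Yes | Yes | Yes | $K^dNH/\Delta^2$ |
| [2] | Yes | No | No | $\kappa K^dN/\Delta$ |
| [5] | No | No | No | $K^dN^d/\Delta$ |
| This work (tight) | No | No | Yes | $K^d\min\{\Phi_d(N)/\Delta,\ H/\Delta^2\}$ |

TABLE I. ORDERS OF THE REGRET BOUNDS FOR FIXED $d$ AND NOISE LEVEL.

Several of our tools are borrowed. The pattern of estimating, verifying and falling back appears in [13][14], and the saddle-point view of exploration in [9]. Our construction of experiments resembles the staged flows of learning graphs [15]. It uses a planting argument of the kind found in [16]. The duels of Section VI are modeled on those in string matching [17].

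## III. System Model

There are $N\ge2$ agents, each with arms $\{0,\dots,K-1\}$, where $K\ge2$. Let $\mathcal A$ be the set of joint arms, and write $x_h$ for the restriction of $x\in\mathcal A$ to a set $h$ of agents. When $a(t)$ is played in slot $t$, agent $n$ observes only
$$r_t^n=\mu(a(t))+\xi_t^n .$$
Conditionally on the entire past and on $a(t)$, each $\xi_t^n$ has mean zero and is $\sigma$-sub-Gaussian. The noises of different agents may be arbitrarily dependent. This includes the bounded model of [1]. In the *Gaussian case*, all agents see the same reward, with independent $\mathcal N(0,\sigma^2)$ noise in each slot.

*Definition 1:* A partition of the agents is *$\Delta$-informative* if every group $g$ has a group-joint arm $a_g^*$ such that
$$\mu(a_g^*,y)\ge\mu(b,y)+\Delta$$
for every $b\ne a_g^*$ and every choice $y$ of the other agents.

Fix $1\le d\le N$. Let $\mathcal P_d$ be the set of functions that have a $\Delta$-informative partition into groups of size at most $d$, for some $\Delta>0$. Let $\Delta(\mu)$ be the largest such $\Delta$, and let $H(\mu)=\max\mu-\min\mu$. The set $\mathcal P_d$ is open, and both quantities are continuous on it. Let $\mathcal P_d(\Delta,H)$ be the subset with $\Delta(\mu)\ge\Delta$ and $H(\mu)\le H$, where $H=\infty$ is allowed.

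The arms $a_g^*$ together form the unique optimal joint arm $a^*$. With $G(x)=\mu(a^*)-\mu(x)$, the regret is
$$R(T)=\mathbb E\sum_{t=1}^TG(a(t)).$$
An algorithm is *consistent* on a class if $R(T)=o(T^\alpha)$ for every $\alpha>0$ and every function in the class. The *optimal coefficient* of a class is the infimum over algorithms of the supremum, over its functions and the admissible noises, of $\limsup_T R(T)/\ln T$. Our results are stated in terms of
$$V(\Delta,H)=\frac{K^d}{\Delta}\min\Big\{\Phi_d(N),\frac H\Delta\Big\},\qquad V(\mu)=V(\Delta(\mu),H(\mu)).$$

## IV. Limits of Learning

### A. Scenarios with a known partition

We first record the benchmark. Its lower bound is essentially that of [2].

*Proposition 1:* Let $d$ divide $N$ and let $H\ge(N+1)\Delta$. Consider the functions of range at most $H$ for which a given partition into groups of size $d$ is $\Delta$-informative. The optimal coefficient of this class is $\Theta_d(\sigma^2K^dN/\Delta)$.

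*Proof:* See Appendix D. ∎

### B. Scenarios with an unknown partition

*Theorem 1:* Let $H\ge(N+1)\Delta$ and consider the Gaussian case. There is a $\mu\in\mathcal P_1(\Delta,H)$ on which every algorithm that is consistent on $\mathcal P_d(\Delta,H)$, centralized or not, satisfies
$$\liminf_{T\to\infty}\frac{R(T)}{\ln T}\ge\frac{\sigma^2\,V(\Delta,H)}{36d^2(2d)^d}.$$

*Proof:* See Appendix A. ∎

The hard function is fully informative: every agent is a group by itself. The regret comes from having to rule out larger groups.

To see where the square root comes from, take $K=2$ and $d\ge3$. Suppose that the first agent to leave $a^*$ lowers the reward by about $H\ge N\Delta$, and each further agent lowers it by $\Delta$. Testing the possible groups separately costs about $N^d/H$ per unit of $\ln T$. Testing them together costs about $H/\Delta^2$. At $H=N^{d/2}\Delta$, both costs equal $N^{d/2}/\Delta$. We next show that no reward function is substantially worse.

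## V. A Learning Algorithm for Unknown Partitions

### A. Challenges and Designs

*Definition 2:* A *challenge* to a joint arm $a$ is a pair $u=(h,c)$, where $h$ is a set of at most $d$ agents and $c\ne a_h$ is a choice of their arms. The functions that support $u$ form the set
$$\mathcal C_u=\{\nu\in\mathbb R^{\mathcal A}:\ \nu(c,y)\ge\nu(b,y)\text{ for all }b,y\}.$$

If $\mu\in\mathcal P_d$ and $a\ne a^*$, then $\mu$ supports a challenge $(g,a_g^*)$ to $a$. Refuting every challenge therefore proves that $a$ is optimal, without identifying the partition.

A *design* is a function $\eta:\mathcal A\to[0,\infty)$, and its *cost* is $\sum_x\eta(x)G(x)$. Put
$$\|f\|_\eta^2=\sum_x\eta(x)f(x)^2,\qquad I_u(\eta,f)=\inf_{\nu\in\mathcal C_u}\|f-\nu\|_\eta^2 .$$
Thus $I_u$ measures the evidence that the design collects against $u$. The following is our main technical result.

*Theorem 2:* Let $C_d=32\,(8e(d+1))^d$. Every $\mu\in\mathcal P_d$ has a design $\eta$ of cost at most $C_dV(\mu)$ such that $I_u(\eta,\mu)\ge1$ for all challenges $u$ to $a^*$.

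*Proof:* See Appendix B. ∎

### B. Description of the Algorithm

We call the algorithm DisCo-HP, for "hidden partition". The right design depends on $\mu$, so agents with different observations may select different designs. Definition 2 uses weak inequalities in order to detect this. If an agent does not follow a schedule, the reward does not depend on its scheduled arm, and the challenges involving that agent alone cannot be refuted.

**Knowledge and Plans:** The agents know $N,K,d$ and $\sigma$. A *plan* is a joint arm together with a design that has positive rational values. The agents share an enumeration $(a^k,\eta^k)$, $k\ge1$, of all plans. Let $O_k$ be the set of $f\in\mathcal P_d$ with maximizer $a^k$ such that

- $I_u(\eta^k,f)>16\sigma^2$ for all challenges $u$ to $a^k$, and
- $\sum_x\eta^k(x)\,(f(a^k)-f(x))<18\sigma^2C_dV(f)$.

**Phase Transition:** Epoch $j=1,2,\dots$ has parameter $\ell=2^j$. It consists of an exploration phase followed by $\lceil e^\ell\rceil$ exploitation slots. The *window* of plan $k$ schedules each $x\in\mathcal A$ for $\lceil\ell\eta^k(x)\rceil$ consecutive slots. Let $k(\ell)$ be the largest $k$ such that the first $k$ windows have total length at most $\ell^2$, or $1$ if there is none. All lengths are deterministic, so the agents stay synchronized.

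**Prescribed Actions:**

(i) *Exploration phase.* There are three subphases.

1. *Selection.* Every joint arm is played $\lceil\sqrt\ell\rceil$ times. Agent $n$ considers the closed sup-norm ball of radius $\ell^{-1/8}$ around its vector of sample means. It takes $k_n$ to be the least $k\le k(\ell)$ such that $O_k$ contains this ball, or $1$ if there is none. Its *default arm* is its own component of $a^{k_n}$.
2. *Verification.* Windows $1,\dots,k(\ell)$ take place in turn. Agent $n$ follows the schedule in window $k_n$ and plays its default arm in the others. Let $\bar r^n(x)$ be its sample mean over the slots scheduled for $x$ in window $k_n$. It is *satisfied* if $I_u(\eta^{k_n},\bar r^n)>4\sigma^2$ for all challenges $u$ to $a^{k_n}$.
3. *Repair.* Every joint arm is scheduled for $\ell^2$ slots. Satisfied agents play their default arms throughout. Every other agent follows the schedule, and then replaces its default arm by its component of the scheduled arm with the highest sample mean in this subphase.

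(ii) *Exploitation phase.* Every agent plays its default arm.

### C. Analysis of regret

*Theorem 3:* For every $\mu\in\mathcal P_d$, the regret of DisCo-HP satisfies
$$R(T)\le72\,C_d\,\sigma^2V(\mu)\ln T+O(\sqrt{\ln T}),$$
where the implied constant depends on $\mu$ and on the parameters of the algorithm.

*Proof:* See Appendix C. ∎

An algorithm with a finite worst-case coefficient is consistent. Theorems 1 and 3 therefore answer our question.

*Corollary 1:* For $H\ge(N+1)\Delta$, the optimal coefficient of $\mathcal P_d(\Delta,H)$ is
$$\Theta_d\Big(\frac{\sigma^2K^d}{\Delta}\min\Big\{\Phi_d(N),\frac H\Delta\Big\}\Big),$$
whether or not the agents can communicate.

When $H=O(N\Delta)$, ignorance of the partition costs only a constant factor. Table II shows the opposite extreme.

| | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| Known partition | $KN$ | $K^2N$ | $K^dN$ |
| Unknown partition | $KN$ | $K^2N\ln N$ | $K^dN^{d/2}$ |
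| Ratio | $1$ | $\ln N$ | $N^{d/2-1}$ |

TABLE II. ORDER OF THE OPTIMAL COEFFICIENT FOR $H=\infty$, IN UNITS OF $\sigma^2/\Delta$.

## VI. Extensions

Theorem 3 is asymptotic. Its lower-order term is at least exponential in $N$, and DisCo-HP is not computationally efficient. We now give a finite-time guarantee that is polynomial for fixed $d$.

### A. Learning with a Fixed Schedule

An algorithm has a *fixed schedule* if its exploration slots and their joint arms are determined before run-time, and its other actions use only the rewards from those slots. The basic DisCo algorithm of [1] is an example.

Suppose that $\Delta$ and $H<\infty$ are known. Put
$$D^2=\sigma^2+\frac{H^2}4,\qquad A=\frac{32D^2K^{2d-1}}{\Delta^2},\qquad\zeta(t)=A\ln\big(3N(NK)^{2d-1}t^2\big).$$
Slot $t$ explores if fewer than $\zeta(t)$ earlier slots have done so. The exploration arms are independent and uniform on $\mathcal A$, and are shared before run-time.

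In the other slots, agent $n$ holds duels between pairs $(g,b)$, where $n\in g$, $|g|\le d$, and $b$ is a choice of arms for $g$. The pair $(g,b)$ *beats* $(h,c)$ if the agent's average reward over exploration slots showing "$b$ on $g$, $c$ on $h\setminus g$" exceeds its average over those showing "$c$ on $h$, $b$ on $g\setminus h$". Empty averages are zero. The agent plays $b_n$ for a pair $(g,b)$ that beats every $(h,c)$ with $c_n\ne b_n$. If there is no such pair, it plays arm $0$.

*Proposition 2:* For every $\mu\in\mathcal P_d(\Delta,H)$ and every $T$, this algorithm has $R(T)\le H(\zeta(T)+3)$.

*Proof:* See Appendix E. ∎

### B. The Cost of a Fixed Schedule

The exponent $2d-1$ cannot be improved, so the exponent $d$ in Theorem 3 requires adaptive exploration.

*Proposition 3:* Let $d\ge2$, $N\ge2d-1$ and $H\ge(N+1)\Delta$. In the Gaussian case, a fixed-schedule algorithm that is consistent on $\mathcal P_d(\Delta,H)$ satisfies, on every function in this class,
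$$\liminf_{T\to\infty}\frac{R(T)}{\ln T}\ge\frac{2\sigma^2}{\Delta}\big(\lfloor K/2\rfloor K^{2d-2}-1\big).$$

*Proof:* See Appendix E. ∎

## VII. Conclusions

In this paper, we determined the optimal worst-case logarithmic regret for an unknown informative partition, up to factors depending only on the group size. Hiding the partition costs a factor $\ln N$ for pairs and $N^{d/2-1}$ for larger groups. Private observation errors and the absence of communication cost no further order of regret. It remains open whether an efficient algorithm can attain the same coefficient with polynomial lower-order terms.

## Appendix A: Proof of Theorem 1

Let $n_x(T)$ count the plays of $x$. We use the standard change of measure [6].

*Lemma 1:* In the Gaussian case, suppose that an algorithm is consistent on $\{\mu,\nu\}$, where $\mu$ and $\nu$ have distinct unique maximizers. Then
$$\sum_x\mathbb E_\mu[n_x(T)]\,(\mu(x)-\nu(x))^2\ge(2\sigma^2-o(1))\ln T.$$

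*Proof:* Let $E$ be the event that the maximizer of $\mu$ is played at least $T/2$ times. Consistency gives $\mathbb P_\mu(E^c)+\mathbb P_\nu(E)\le T^{-1+o(1)}$. This sum is at least $\frac12e^{-\mathrm{KL}(\mathbb P_\mu,\mathbb P_\nu)}$, and the divergence equals the displayed sum divided by $2\sigma^2$ [18, Theorem 14.2 and Lemma 15.1]. ∎

**The functions.** Let $\Lambda_j=\sum_{i=1}^ji^{-d/2}$, so that $\Phi:=\Phi_d(N)=N^{d/2}\Lambda_N$. Let $\Psi=\min\{\Phi,H/\Delta\}$. Define $s\ge0$ and $\varphi$ by
$$s\Lambda_N^2=\min\{\Delta\Phi,\ H-(N+1)\Delta\},\qquad\varphi(j)=j\Delta+s\Lambda_j^2 .$$
Then
$$\Delta\Psi/2\le\varphi(N)\le H-\Delta,\qquad s/N^d\le\Delta/\Phi.\tag{2}$$
Let $|x|$ be the number of nonzero entries of $x$, and put $\mu(x)=-\varphi(|x|)$. The increments of $\varphi$ are at least $\Delta$, so $\mu\in\mathcal P_1(\Delta,H)$.

For $|h|=d$ and $c\in\{1,\dots,K-1\}^h$, define
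$$\nu_{h,c}(c,y)=\Delta-\varphi(|y|),\qquad\nu_{h,c}(b,y)=\mu(b,y)\quad(b\ne c).$$
The partition into $h$ and singletons is $\Delta$-informative for $\nu_{h,c}$, with optimal arm $(c,0)$. By (2), $\nu_{h,c}\in\mathcal P_d(\Delta,H)$.

**Averaging.** If $x_h=c$ and $|x|=j$, the two functions differ at $x$ by $\delta_j=\varphi(j)-\varphi(j-d)+\Delta$. Elsewhere they agree. For given $x$ with $|x|=j$, the fraction of pairs $(h,c)$ with $x_h=c$ is
$$\frac{\binom jd}{\binom Nd(K-1)^d}\le\frac{(j/N)^d}{(K-1)^d}.$$
Averaging Lemma 1 over these pairs gives
$$\sum_{|x|\ge d}\mathbb E_\mu[n_x(T)]\,(|x|/N)^d\,\delta_{|x|}^2\ge(K-1)^d(2\sigma^2-o(1))\ln T.\tag{3}$$

**Comparison with the regret.** For $j\ge d$ we have $j-d+1\ge j/d$, so $\Lambda_j-\Lambda_{j-d}\le d(d/j)^{d/2}$. Hence
$$\delta_j\le2d^{1+d/2}\big(\Delta+s\Lambda_jj^{-d/2}\big).$$
Also $(j/N)^d\le4\varphi(j)/\varphi(N)$. For $d\ge2$ this follows from $\Lambda_j\ge(j/N)\Lambda_N$, and for $d=1$ from $\sqrt j\le\Lambda_j\le2\sqrt j$. With (2), these bounds give
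$$(j/N)^d\delta_j^2\le8d^{d+2}\Big(\frac{4\Delta^2}{\varphi(N)}+\frac s{N^d}\Big)\varphi(j)\le72d^{d+2}\frac{\Delta}{\Psi}\varphi(j).$$
The left side of (3) is therefore at most $72d^{d+2}(\Delta/\Psi)R(T)$. Using $K-1\ge K/2$ proves the theorem. ∎

For $H\le1/2$, the same proof applies to Bernoulli rewards with an absolute constant in place of $\sigma^2$. Shift all the means into $[1/4,3/4]$, where the divergence is at most $16/3$ times the squared difference of the means.

## Appendix B: Proof of Theorem 2

Write $\Delta=\Delta(\mu)$ and $I_u(\eta)=I_u(\eta,\mu)$. Let $g_1,\dots,g_M$ be a $\Delta$-informative partition with groups of size at most $d$. Relabel the arms so that $a^*=0$. A *$p$-random* subset contains each element independently with probability $p$.

**Step 1: Reduction to an average over challenges.** It suffices to show that for every probability vector $w$ on the challenges, some design has $W(\eta):=\sum_uw_uI_u(\eta)>0$ and
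$$\operatorname{cost}(\eta)\le\tfrac12C_dV(\mu)\,W(\eta).\tag{4}$$

Indeed, each $I_u$ is concave and positively homogeneous. Hence the vectors $v$ satisfying $v_u\le I_u(\eta)$ for all $u$, for some $\eta$ of cost at most $C_dV(\mu)/2$, form a convex set. If this set missed $\{v:v_u>1/2\text{ for all }u\}$, a separating hyperplane would give a probability vector $w$ with $W\le1/2$ on all such designs. This contradicts (4) after scaling to $W=1$. So some such design has all $I_u>1/2$, and doubling it proves the theorem.

Fix $w$ from now on.

**Step 2: Reduction to a monotone set function.** For $u=(h,c)$, let $S(u)$ be the set of $i$ such that $c$ has a nonzero entry in $g_i$. Then $1\le|S(u)|\le d$. Call $u$ *compatible* with $z\in\mathcal A$ if $z_h=c$ and $z$ vanishes on $g_i\setminus h$ for every $i\in S(u)$.

Draw the entries of $z$ independently, each equal to $0$ with probability $d/(d+1)$ and otherwise uniform on the nonzero arms. Compatibility prescribes at most $d$ nonzero entries and at most $d^2$ zeros. Its probability is thus at least
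$$\gamma=(e(d+1)K)^{-d}.$$
Fix a $z$ whose compatible challenges have total weight at least $\gamma$. Let $\omega$ be the distribution of $S(u)$ when $u$ is drawn from $w$ conditioned on compatibility.

For $X\subseteq\{1,\dots,M\}$, let $z[X]$ agree with $z$ on the groups in $X$ and vanish elsewhere. Put $F(X)=G(z[X])$. By informativeness, $F$ is nondecreasing, and $F(\emptyset)=0$.

Let $u=(h,c)$ be compatible, let $\nu\in\mathcal C_u$, and put $\psi(X)=(\nu-\mu)(z[X])$. Suppose that $X'\subseteq X$ and $X\setminus X'\subseteq S(u)\subseteq X$. Then $z[X]$ equals $c$ on $h$, and $z[X']$ differs from it only within $h$. So $\nu(z[X])\ge\nu(z[X'])$, that is,
$$\psi(X)-\psi(X')\ge F(X)-F(X')\ge0.\tag{5}$$

Finally, start from $U=\{1,\dots,M\}$ and repeatedly delete any $i$ with $\omega\{S:i\in S\subseteq U\}<1/(2N)$. At most half of the weight is lost. Restrict $\omega$ to subsets of the final $U$, without renormalizing. Its total mass is at least $1/2$, and
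$$\omega_i:=\omega\{S:i\in S\}\ge\frac1{2N}\qquad(i\in U).\tag{6}$$

Both designs below are laws of $z[X]$ for a random $X\subseteq U$. Each therefore costs at most $F(U)$ and has $\|\nu-\mu\|_\eta^2=\mathbb E\,\psi(X)^2$.

**Step 3: A design that uses the margin.** Let $\eta_1$ correspond to a uniform $X\subseteq U$. Take a compatible $u$ with $S(u)\subseteq U$ and fix $i\in S(u)$. For every $X\supseteq S(u)$, informativeness gives $F(X)-F(X\setminus i)\ge\Delta$. By (5),
$$\psi(X)^2+\psi(X\setminus i)^2\ge\Delta^2/2.$$
These pairs of sets are disjoint, so $I_u(\eta_1)\ge2^{-d-1}\Delta^2$. Hence
$$W(\eta_1)\ge\gamma\,2^{-d-2}\Delta^2.\tag{7}$$

**Step 4: A design that uses a steep fall.** For $i\in U$ and $B\subseteq U$, define
$$\beta_i(B)=\max_{P:\ i\in P\subseteq U}\ \omega\{S:P\subseteq S\subseteq B\cup P\}.$$
This is positive by (6). It is the weight of the challenges that can be tested together by adding to $B$ a set $P$ containing $i$.

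*Lemma 2:* Let $B,Y\subseteq U$ with $F(Y)>F(B)$, and let $\rho=\sum_{i\in Y}1/\beta_i(B)$. Some design of cost at most $F(U)$ has
$$W\ge\gamma\,\frac{(F(Y)-F(B))^2}{\pi^2\rho}.$$

*Proof:* Let $P_i$ attain $\beta_i(B)$. For $J\subseteq Y$, put $X(J)=B\cup\bigcup_{i\in J}P_i$. Let $J$ be $p$-random, with $0<p<1$, and let $\eta$ be the law of $z[X(J)]$. Define
$$f(p)=\mathbb E\,F(X(J)),\qquad f_i(p)=\mathbb E\big[F(X(J\cup i))-F(X(J\setminus i))\big].$$
Differentiating the product measure gives $f'(p)=\sum_if_i(p)$.

The variables $\chi_i=(\mathbf 1\{i\in J\}-p)/\sqrt{p(1-p)}$ are orthonormal. Let $u$ be compatible and let $\nu\in\mathcal C_u$. If $P_i\subseteq S(u)\subseteq B\cup P_i$, then (5) applies to $X(J\cup i)$ and $X(J\setminus i)$ for every $J$. Therefore
$$\mathbb E[\psi(X(J))\chi_i]\ge\sqrt{p(1-p)}\,f_i(p)\ge0.$$
By Bessel's inequality, $I_u(\eta)$ is at least the sum of $p(1-p)f_i(p)^2$ over these $i$. Averaging over $u$ and applying the Cauchy–Schwarz inequality gives
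$$W(\eta)\ge\gamma\,p(1-p)\sum_{i\in Y}\beta_i(B)f_i(p)^2\ge\gamma\,\frac{p(1-p)f'(p)^2}{\rho}.$$

Apply the mean value theorem to $\theta\mapsto f(\sin^2\theta)$ on $[0,\pi/2]$. It gives a $p\in(0,1)$ with $\sqrt{p(1-p)}\,f'(p)=(f(1)-f(0))/\pi$. Since $f(0)=F(B)$ and $f(1)\ge F(Y)$, the lemma follows. ∎

**Step 5: Random sets have large $\beta_i$.**

*Lemma 3:* If $B$ is a $p$-random subset of $U$, with $p>0$, then
$$\mathbb E\frac1{\beta_i(B)}\le\frac{(2/p)^{d-1}}{\omega_i}.$$

*Proof:* Let $Z(B)=\omega\{S:i\in S\subseteq B\cup\{i\}\}$, and fix $S_0\ni i$ in the support of $\omega$. Each $S$ counted by $Z(B\cup S_0)$ satisfies $P\subseteq S\subseteq B\cup P$ for $P=S\cap S_0$. This $P$ contains $i$, so it takes at most $2^{d-1}$ values. Thus
$$Z(B\cup S_0)\le2^{d-1}\beta_i(B).$$
The law of $Z(B\cup S_0)$ is that of $Z(B)$ conditioned on $S_0\setminus i\subseteq B$, an event of probability at least $p^{d-1}$. Hence, with $0/0=0$,
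$$(p/2)^{d-1}\,\mathbb E\frac1{\beta_i(B)}\le\mathbb E\frac{\mathbf 1\{S_0\setminus i\subseteq B\}}{Z(B)}.$$
Multiply by $\omega(S_0)$ and sum over $S_0\ni i$. The right side becomes $\mathbb P(Z(B)>0)\le1$. ∎

**Step 6: Finding a steep fall.** Let $q=\lceil\log_2N\rceil$ and $p_k=2^{-k}$. Take independent $p_k$-random subsets $B_k\subseteq U$ for $0\le k\le q$, and let $B_{q+1}=\emptyset$. Note that $B_0=U$. Put
$$\rho_k=\sum_{i\in B_k}\frac1{\beta_i(B_{k+1})}.$$
For $k<q$, Lemma 3 and (6) give
$$\mathbb E\rho_k\le p_kN\cdot2N\,(4/p_k)^{d-1}\le4^dN^2p_k^{2-d}.$$
The same bound holds for $k=q$. Indeed, at most $N^{d-1}$ sets of size at most $d$ contain $i$, so $\beta_i(\emptyset)\ge\omega_iN^{1-d}\ge\omega_ip_q^{d-1}$.

By Jensen's inequality, some realization has
$$\sum_{k=0}^q\sqrt{\rho_k}\le2^dN\sum_{k=0}^q2^{k(d-2)/2}\le L:=2^{2d+1}\Phi_d(N).$$
For the last inequality, sum the geometric series when $d\ne2$, using $2^q\le2N$ and $\Phi_d(N)\ge\max\{N,N^{d/2}\}$. When $d=2$, use $q+1\le2\sum_{j\le N}1/j$.

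The differences $F(B_k)-F(B_{k+1})$ sum to $F(U)>0$, and those with $B_k=\emptyset$ are nonpositive. So some $k$ with $B_k\ne\emptyset$ satisfies
$$F(B_k)-F(B_{k+1})\ge F(U)\sqrt{\rho_k}/L.$$
Lemma 2, with $Y=B_k$ and $B=B_{k+1}$, now gives a design $\eta_2$ with
$$W(\eta_2)\ge\gamma\,F(U)^2/(\pi L)^2.\tag{8}$$

**Step 7: Conclusion.** Let $\eta$ be whichever of $\eta_1,\eta_2$ has the larger $W$. Its value is at least the bound in (7), and at least the geometric mean of the bounds in (7) and (8). Its cost is at most $F(U)\le H(\mu)$. Therefore
$$\frac{\operatorname{cost}(\eta)}{W(\eta)}\le\frac1\gamma\min\Big\{\frac{2^{d+2}H(\mu)}{\Delta^2},\ \frac{2^{d/2+1}\pi L}{\Delta}\Big\}\le2^{3d+4}(e(d+1))^d\,V(\mu).$$
This is (4). ∎

## Appendix C: Proof of Theorem 3

Each $O_k$ is open. Multiplying the design of Theorem 2 by $17\sigma^2$ and rounding slightly upward to positive rationals shows that $\mu$ lies in some $O_k$. Let $k^*$ be the least such index. Fix an epoch. Implied constants below do not depend on $\ell$.

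**Selection.** Let $E_1$ be the event that all the agents' sample means are within $\ell^{-1/8}$ of $\mu$. Then
$$\mathbb P(E_1^c)\le2NK^N\exp\big(-\ell^{1/4}/(2\sigma^2)\big).$$
On $E_1$, each agent's ball contains $\mu$, so it lies in no $O_k$ with $k<k^*$. For large $\ell$ it lies in $O_{k^*}$, and $k^*\le k(\ell)$. All agents then select $k^*$.

**Verification.** Condition on the outcome of the selection, which need not lie in $E_1$. Let $\nu^n(x)$ be the expected reward of the joint arm actually played when $x$ is scheduled in window $k_n$. Given the earlier slots,
$$Z_x=\sqrt{\lceil\ell\eta^{k_n}(x)\rceil}\,\big(\bar r^n(x)-\nu^n(x)\big)/\sigma$$
is $1$-sub-Gaussian. Its conditional moment $\mathbb E\,e^{Z_x^2/4}$ is therefore at most $\sqrt2$. Let $E_2$ be the event that $\|\bar r^n-\nu^n\|_{\eta^{k_n}}\le2\sigma$ for all $n$. Iterated conditioning and Markov's inequality give
$$\mathbb P(E_2^c)\le N2^{K^N/2}e^{-\ell}.$$

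Suppose that $E_2$ holds and agent $n$ is satisfied. Then $\nu^n$ supports no challenge to $a^{k_n}$. If some agent $m$ had $k_m\ne k_n$, then $\nu^n$ would not depend on $x_m$, and would support every challenge $(\{m\},c)$. So all agents selected $k_n$, and $\nu^n=\mu$. Since $\mu$ supports no challenge to $a^{k_n}$, we have $a^{k_n}=a^*$. Thus, on $E_2$, every satisfied agent has the correct default arm.

**Repair and exploitation.** Let $E_3$ be the event that every sample mean in the repair subphase is less than $\Delta(\mu)/2$ from its conditional expectation. Then
$$\mathbb P(E_3^c)\le2NK^N\exp\big(-\ell^2\Delta(\mu)^2/(8\sigma^2)\big).$$
On $E_2$, a scheduled arm results in $a^*$ exactly when it agrees with $a^*$ on the unsatisfied agents. Otherwise its expected reward is lower by at least $\Delta(\mu)$. So on $E_2\cap E_3$, the agents exploit $a^*$. The expected regret of the $\lceil e^\ell\rceil$ exploitation slots is therefore $O(1)$.

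**Cost of exploration.** Selection costs $O(\sqrt\ell)$. For large $\ell$, on $E_1\cap E_2$, all agents use plan $k^*$ and
$$\sqrt{I_u(\eta^{k^*},\bar r^n)}>4\sigma-2\sigma$$
for all $u$ and $n$. Thus everyone is satisfied. The other windows and the repair subphase play $a^*$, while window $k^*$ costs at most $18\sigma^2C_dV(\mu)\ell+O(1)$. Outside $E_1\cap E_2$, these two subphases cost $O(\ell^2)$, which contributes $o(1)$ in expectation.

The epoch therefore has regret at most $18\sigma^2C_dV(\mu)\ell+O(\sqrt\ell)$. If slot $T$ lies in epoch $j\ge2$, then $\ln T\ge2^{j-1}$, so $\sum_{i\le j}2^i\le4\ln T$. Summing over the epochs proves the theorem. ∎

## Appendix D: Proof of Proposition 1

For the lower bound, let $\mu(x)$ be $-\Delta$ times the number of groups with $x_g\ne0$. For a group $g$ and $b\ne0$, the function $\mu+2\Delta\mathbf 1\{x_g=b\}$ lies in the class and has a different maximizer. By Lemma 1, $g$ plays $b$ at least $(\sigma^2/(2\Delta^2)-o(1))\ln T$ times in expectation. Each such play contributes $\Delta$ to the regret, and there are $(N/d)(K^d-1)$ pairs $(g,b)$.

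For the upper bound, keep only the challenges $(h,c)$ with $h$ inside one of the given groups. Give weight $2/G(x)^2$ to each $x\ne a^*$ that differs from $a^*$ within a single group, and weight $2/\Delta^2$ to $a^*$. This design costs at most $2NK^d/\Delta$. Comparing $(c,a^*_{-h})$ with $a^*$ shows that $I_u\ge1$ for every retained challenge.

Now run DisCo-HP with the retained challenges, replacing $C_dV(f)$ by $2NK^d/\Delta$. Appendix C uses only challenges by single agents and by true groups, so it applies unchanged. ∎

## Appendix E: Proofs of Propositions 2 and 3

*Proof of Proposition 2:* A *pattern* prescribes the arms of between $1$ and $2d-1$ agents. There are at most $(NK)^{2d-1}$ patterns, and each has probability at least $\lambda=K^{-(2d-1)}$ under uniform play. The *value* of a pattern is the mean of $\mu$ over the joint arms that show it.

An exploitation slot $t$ is preceded by $m\ge\zeta(t)$ exploration slots. A given pattern appears in at least $m\lambda/2$ of them, except with probability $e^{-m\lambda/8}$. Given the set of $k$ slots in which it appears, an agent's average is sub-Gaussian around its value with variance proxy $D^2/k$. Since $\Delta\le H\le2D$, the probability of an error of $\Delta/2$ or more is at most
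$$e^{-m\lambda/8}+2e^{-m\lambda\Delta^2/(16D^2)}\le3e^{-m/A}.$$
So, except with probability $t^{-2}$, all the agents' averages have error less than $\Delta/2$.

Let $g$ be the true group of agent $n$, and let $(h,c)$ have $c_n\ne a_n^*$. The two patterns in the duel between $(g,a_g^*)$ and $(h,c)$ agree outside $g$. On $g$, the first equals $a_g^*$ and the second does not. Their values thus differ by at least $\Delta$, and $(g,a_g^*)$ wins. Hence the true pair qualifies, no pair with a wrong arm for $n$ does, and agent $n$ plays $a_n^*$.

There are at most $\zeta(T)+1$ exploration slots, and $\sum_tt^{-2}<2$. ∎

*Proof of Proposition 3:* Fix an agent $n$ and disjoint sets $Q,Q'$, each of $d-1$ other agents. Choose arms $b$ for $Q$, arms $b'$ for $Q'$, and distinct arms $v,v'$ for $n$. Put $\alpha=\mathbf 1\{x_Q=b\}$ and $\alpha'=\mathbf 1\{x_{Q'}=b'\}$, and define
$$\frac{\nu_0(x)}{\Delta}=\alpha+\alpha'+\alpha\mathbf 1\{x_n=v\}+\alpha'\mathbf 1\{x_n=v'\}+\sum_{m\notin Q\cup Q'\cup\{n\}}\mathbf 1\{x_m=0\},$$
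$$\nu=\nu_0+\Delta\alpha\alpha'\mathbf 1\{x_n=v\},\qquad\nu'=\nu_0+\Delta\alpha\alpha'\mathbf 1\{x_n=v'\}.$$

For $\nu$, the partition into $Q\cup\{n\}$, $Q'$ and singletons is $\Delta$-informative. To check the first group, omit the last sum and measure in units of $\Delta$. If $\alpha'=1$, then $(b,v)$ scores $4$ and every other choice scores at most $3$. If $\alpha'=0$, it scores $2$ and every other choice scores at most $1$. The other groups are immediate. The same argument applies to $\nu'$, with $n$ joined to $Q'$. Both functions have range at most $(N+1)\Delta$.

The maximizers of $\nu$ and $\nu'$ differ. The functions differ by $\Delta$ in absolute value on
$$\{x:\ x_Q=b,\ x_{Q'}=b',\ x_n\in\{v,v'\}\},$$
and agree elsewhere. For a fixed schedule, Lemma 1 holds with only the exploration slots counted, since the actions depend on no other rewards. The schedule must therefore visit this set at least $(2\sigma^2/\Delta^2-o(1))\ln T$ times in expectation.

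There are $\lfloor K/2\rfloor K^{2d-2}$ disjoint sets of this form. The schedule does not depend on the true function. At most one of the sets contains its optimal arm, and every visit to another costs at least $\Delta$. ∎
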